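\documentclass[11pt]{article}
\usepackage[a4paper,margin=3cm]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{enumerate}
\usepackage{algorithm,algorithmic}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{definition}{Definition}
\newtheorem{assumption}{Assumption}

\newcommand{\E}{\mathbb{E}}
\renewcommand{\P}{\mathbb{P}}
\newcommand{\I}{\mathbb{I}}
\newcommand{\KL}{\mathrm{KL}}
\newcommand{\Kinf}{\mathcal{K}_{\inf}}
\newcommand{\X}{\mathcal{X}}
\newcommand{\M}{\mathcal{M}}
\newcommand{\G}{\mathcal{G}}
\newcommand{\off}{\mathrm{off}}
\newcommand{\var}{\mathrm{Var}}
\newcommand{\reg}{\mathrm{Reg}_T}

\title{Multi-Armed Bandits With Arbitrary Surrogates:\\ The Exact Value of Offline Data}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
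In a multi-armed bandit with surrogate rewards, each pull reveals side information along with the reward, and samples of the side information alone are available offline. The optimal regret has been known only for jointly Gaussian data and large offline samples. We determine it for every bounded reward distribution, every kind of side information and every growth rate of the offline sample size. The key step is an exact optimality theorem for prediction-powered inference: at all sample sizes, bets built from one additive correction achieve the largest expected log-evidence of any valid statistic. The resulting index policy attains the optimal regret constant without knowing the horizon. It also gives the variance reduction $1-\rho^2$ in finite time, without Gaussianity or batching. Correlation does not determine the value of a surrogate, however: reducing the side information to its least-squares prediction can increase the optimal regret by an unbounded factor. We extend the exact constant to models in which arms share information, including contextual bandits with a finite class of decision rules. In such models offline data make the horizon matter. Not knowing it costs at most a factor $e$ in the regret constant, and this factor is sharp.
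\end{abstract}

\section{Introduction}

A multi-armed bandit (MAB) policy can discard an inferior arm only after pulling it often enough. Lai and Robbins \cite{LR} determined the cost of these pulls, which grows like $\log T$ over $T$ rounds. Many applications offer a second source of information at no cost. The features of past users, and any predictions that a machine learning (ML) model makes from them, are on file before an arm is deployed, although the corresponding rewards are not.

Ji, Pan, Zhu and Lei \cite{JPZL} formalized this as the MAB with \emph{surrogate rewards}. A surrogate may be arbitrarily biased. It is useful because it is observed both offline and, next to the reward, online. They applied the additive correction of prediction-powered inference (PPI) \cite{PPI,PPIpp}. If reward and surrogate are jointly Gaussian with correlation $\rho$, and each arm has $\Omega((\log T)^{4/3})$ offline samples, they showed that the optimal regret is that of a Gaussian bandit with variance multiplied by $1-\rho^2$. For other distributions they gave an upper bound when every pull returns a batch of at least $8(\log T)^4$ observations. They left contextual bandits open.

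In the Gaussian model the regression on the surrogate is linear, and its quality is a single correlation. Neither holds in general for clicks, ratings or the correctness of a language model. Two basic questions therefore remain.
\begin{itemize}
\item (Value of the data) How much regret can a given number of offline samples remove when nothing is assumed about their relation to the reward?
\item (Use of the data) Does an additive correction by a scalar surrogate lose anything compared with an arbitrary use of the raw features? Which surrogate should be used?
\end{itemize}

\subsection{Main contributions}

We answer both questions for rewards in $[0,1]$ and side information $X$ in any standard Borel space. Suppose that arm $k$ has joint law $P_k$, gap $\Delta_k$ and about $c_k\log T$ offline samples, with $c_k\in[0,\infty]$. The optimal regret is then $(\sum_k\Delta_kw_k^\star+o(1))\log T$, where $w_k^\star$ is the infimum of the $w$ for which
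\[
\inf_{Q:\ \E_Q[R]\ge\mu^\star}\big\{w\,\KL(P_k\|Q)+c_k\,\KL(P_k^X\|Q^X)\big\}\ge1 .
\]
One horizon-free index policy attains this on every instance (Theorems \ref{thm:upper} and \ref{thm:lower}). It also satisfies a finite-time bound with the factor $1-\rho^2$ (Corollary \ref{cor:variance}).

The policy rests on a dual formula for this infimum (Theorem \ref{thm:dual}). The dual variables are a bet size and a scalar function of $X$, which acts as a PPI correction. The formula shows that such corrections are exactly optimal at every finite pair of sample sizes. It also identifies the objective that a surrogate should maximize. Using squared error instead can cost an unbounded factor (Proposition \ref{prop:value}).

We then allow arms to share information. This covers contextual bandits with a finite class of rules, features common to all arms, drifting offline data and heavy-tailed rewards. The exact constant is attainable when $T$ is known (Theorem \ref{thm:general}). When $T$ is unknown, $e$ times this constant is always attainable, and no smaller multiple is attainable in general (Theorem \ref{thm:e}). The loss already occurs when pulling one arm reveals the surrogates of some other arms.

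\subsection{Related works}

The closest work is \cite{JPZL}, whose setting we adopt. Verma and Hanawal \cite{VH} study control variates with known means, and \cite{VHR} allows them to be missing in some rounds. Offline \emph{rewards} are studied in \cite{AJSS,CL}. The lower bounds of \cite{AJSS} add offline and online divergences, as ours do. Covariates are used for best-arm identification in \cite{KA,CK}, and contextual bandits with surrogates appear under other feedback models in \cite{SSMN,LK}. To our knowledge, no earlier work gives the nonparametric regret constant with unlabeled offline data.

Without side information, the constant is due to Burnetas and Katehakis \cite{BK}. Its dual form and optimal policies for bounded rewards were developed in \cite{HT,CGMMS,GHMS}. Ramdas \cite{Ram} recently characterized the reward classes in which it is attainable. Controlling a maximized bet by a mixture of bets follows \cite{AJK}, and the volume argument behind it comes from universal portfolios \cite{BlK}. We modify that argument so that its cost does not grow with the offline sample size.

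The optimality of PPI has mainly been studied through asymptotic variance \cite{PPIpp,LeeKim}, which does not determine error probabilities as small as $1/T$. Related methods include two-sample empirical likelihood \cite{CLQ} and betting with predictions \cite{KMR,CSG,TTR}. Products over several samples whose factors are valid only jointly appear in \cite{TLG}. General duality between e-values and relative entropy is developed in \cite{GHK,LRR}, and our dual is also related to entropy-transport duality \cite{LMS}.

The constant of Section \ref{sec:ext} is that of Graves and Lai \cite{GL} with offline terms added. Our known-horizon policy follows the test-to-commit scheme of Dong and Ma \cite{DM}, with dual certificates in place of likelihood ratios. Convex duality is used for finitely supported structured bandits in \cite{VG}. The constant $e$, and randomized geometric budgets, are known from online bidding \cite{CKNY}. What we add is that online bidding governs the cost of an unknown horizon in bandits with offline data.

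\section{Preliminaries}

\subsection{Standard MAB setting and KL-UCB}

There are $K\ge2$ arms with mean rewards $\mu_k$. Write $\mu^\star=\max_k\mu_k$ and $\Delta_k=\mu^\star-\mu_k$, and let $k^\star$ be an optimal arm. If $n_k(T)$ counts the pulls of arm $k$ in the first $T$ rounds, the regret is $\reg=\sum_k\Delta_kn_k(T)$. For a law $\nu$ on $[0,1]$, let $\Kinf(\nu,m)$ be the infimum of $\KL(\nu\|\nu')$ over laws $\nu'$ on $[0,1]$ with mean at least $m$. A suboptimal arm with reward law $\nu$ needs about $\log T/\Kinf(\nu,\mu^\star)$ pulls, and the KL-UCB algorithm achieves this \cite{BK,GHMS}.

\subsection{MAB with arbitrary surrogates}\label{sec:model}

Let $\X$ be a standard Borel space. An instance consists of arbitrary laws $P_1,\dots,P_K$ on $\X\times[0,1]$, with marginals $P_k^X$ and $P_k^R$. The $s$-th pull of arm $k$ reveals $(X_{k,s},R_{k,s})\sim P_k$. Before the first round, the learner receives $X^\off_{k,1},\dots,X^\off_{k,N_k}\sim P_k^X$. All draws are independent. The variable $X$ may be one prediction, several predictions or the raw features.

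A \emph{schedule} specifies sizes $N_k=N_k(T)$ with $N_k(T)/\log T\to c_k\in[0,\infty]$. Every sequence of sizes has a subsequence of this form. Policies may be randomized. A policy is \emph{horizon-free} if its rule, as a function of the offline data and the history, does not depend on $T$.

For a law $P$ on $\X\times[0,1]$, $m\in[0,1]$, $w\in[0,\infty)$ and $c\in[0,\infty]$, define
\begin{align}
I(P,m;w,c)&=\inf_{Q:\ \E_Q[R]\ge m}\big\{w\,\KL(P\|Q)+c\,\KL(P^X\|Q^X)\big\},\label{eq:I}\\
w^\star(P,m;c)&=\inf\{w\ge0:\ I(P,m;w,c)\ge1\}.\notag
\end{align}
Throughout, $0\cdot\infty=\infty\cdot0=0$. Thus $c=\infty$ imposes the constraint $Q^X=P^X$.

\section{PP-KL-UCB: algorithm and regret analysis}

\subsection{Prediction-powered bets}

Fix an arm and omit its index. Suppose that it has $n\ge1$ online and $N\ge0$ offline samples. An \emph{e-value} for the hypothesis $\E[R]\ge m$ is a nonnegative function of these samples whose expectation is at most one under every law satisfying the hypothesis.

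For $\lambda\ge0$ and measurable $h$ with $\lambda(1-m)-n\le h\le N$, define the \emph{prediction-powered bet}
\begin{equation}\label{eq:W}
W_n(m;\lambda,h)=\prod_{s=1}^n\Big(1+\frac{\lambda(m-R_s)+h(X_s)}n\Big)\prod_{s=1}^N\Big(1-\frac{h(X_s^\off)}N\Big).
\end{equation}
All factors are nonnegative. By independence and $1+y\le e^y$, every law $Q$ satisfies
\begin{equation}\label{eq:valid}
\E_Q[W_n(m;\lambda,h)]\le\exp\big(\lambda(m-\E_Q[R])\big).
\end{equation}
Indeed, $\E_Q[h]$ cancels when $N\ge1$ and is nonpositive when $N=0$. Hence $W_n$ is an e-value, although neither product need be one on its own.

To see the link with PPI, write $h=\lambda f$. The first-order term of $\log W_n$ is $\lambda(m-\hat\mu)$, where
\[
\hat\mu=\frac1n\sum_{s=1}^n\big(R_s-f(X_s)\big)+\frac1N\sum_{s=1}^Nf(X_s^\off)
\]
is the PPI estimator with surrogate $f$. The expected logarithm of $W_n$ is $\Gamma(\lambda,h;n,N)$, where
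\[
\Gamma(\lambda,h;w,c)=w\,\E_P\log\Big(1+\frac{\lambda(m-R)+h(X)}w\Big)+c\,\E_P\log\Big(1-\frac{h(X)}c\Big).
\]
The last term is omitted when $c=0$.

\begin{theorem}\label{thm:dual}
For every $P$, every $m\in[0,1]$ and all $w,c\in(0,\infty)$,
\begin{equation}\label{eq:dual}
I(P,m;w,c)=\sup\big\{\Gamma(\lambda,h;w,c):\ \lambda\ge0,\ \inf h>\lambda(1-m)-w,\ \sup h<c\big\}.
\end{equation}
For $c=0$ the same holds with $h=0$ in place of $\sup h<c$. Moreover, for all integers $n\ge1$ and $N\ge0$,
\[
\sup_{\text{\rm e-values }E}\E_P[\log E]=\sup_{\lambda,h}\E_P[\log W_n(m;\lambda,h)]=I(P,m;n,N).
\]
\end{theorem}

The first supremum allows any function of the raw features of all $n+N$ units. None gathers more expected log-evidence than additive corrections by a scalar surrogate.

\subsection{PP-KL-UCB algorithm}

The algorithm fits $(\lambda,h)$ on the same data that it uses for testing, and pays a complexity penalty. Fix linear spaces $V_1\subset V_2\subset\cdots$ of bounded measurable functions on $\X$, where $V_1$ consists of the constants and $\dim V_d\le d$. If a bounded pre-trained surrogate $f$ is available, a natural choice is $V_2=\operatorname{span}\{1,f\}$.

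Call the sequence \emph{rich} if $\bigcup_dV_d$ contains the indicators of an algebra that generates the $\sigma$-field of $\X$. Rich sequences always exist, since that $\sigma$-field is countably generated. Define
\begin{align*}
\Theta_{n,d}(m)&=\big\{(\lambda,h)\in[0,n^2]\times V_d:\ \lambda(1-m)-n\le h\le\min(N,n^2)\big\},\\
S_n(m)&=\max_{1\le d\le n}\Big\{\max_{(\lambda,h)\in\Theta_{n,d}(m)}\log W_n(m;\lambda,h)-(d+3)\log(10n^2)\Big\}.
\end{align*}
The inner problem maximizes a concave function of at most $d+1$ variables over a compact convex set. The score $S_n(m)$ is nondecreasing in $m$.

\begin{proposition}\label{prop:cover}
If $P$ has mean reward $\mu$, then $\P(\exists n\ge1:\ S_n(\mu)>x)\le e^{-x}$ for all $x\ge0$ and $N\ge0$.
\end{proposition}

It matters that the penalty is free of $N$. A penalty of order $\log N$ would change the regret constant when $N$ is polynomial in $T$.

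Put $\beta(t)=\log t+2\log\log(et)$. Restoring the arm index, define
\[
U_{k,n}(t)=\inf\{m\in[0,1]:\ S_{k,n}(m)>\beta(t)\},\qquad\inf\emptyset=1 .
\]

\begin{algorithm}[ht]
\caption{Prediction-powered KL-UCB (PP-KL-UCB)}\label{alg:main}
\begin{algorithmic}
\STATE In rounds $1,\dots,K$, pull arms $1,\dots,K$.
\FOR{$t=K+1,K+2,\dots$}
\STATE Pull an arm $k$ that maximizes $U_{k,n_k(t-1)}(t)$.
\ENDFOR
\end{algorithmic}
\end{algorithm}

\subsection{Regret analysis}

We begin with a finite-time bound. Fix a suboptimal arm $k$. For $s\in(0,1]$, let
\[
\Gamma_s(\lambda,h;w,c)=-\frac ws\log\E_{P_k}\Big(1+\frac{\lambda(\mu^\star-R)+h(X)}w\Big)^{-s}-\frac cs\log\E_{P_k}\Big(1-\frac{h(X)}c\Big)^{-s},
\]
again omitting the last term when $c=0$. Set
\[
\bar n=\Big\lceil\frac{16}{\Delta_k^2}\Big(\beta(T)+9\log\frac{120}{\Delta_k^2}\Big)\Big\rceil,\qquad
L_{d,s}=\beta(T)+(d+3)\log(10\bar n^2)+\frac{\log\bar n}s .
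\]
For fixed $d$, $s$ and $\Delta_k$, we have $L_{d,s}=\log T+O(\log\log T)$.

\begin{theorem}\label{thm:finite}
Let $n\ge d$. Suppose that some $(\lambda,h)\in\Theta_{n,d}(\mu^\star)$ with $\inf h>\lambda(1-\mu^\star)-n$ satisfies $\Gamma_s(\lambda,h;n,N_k)\ge L_{d,s}$. Then Algorithm \ref{alg:main} satisfies $\E[n_k(T)]\le n+4$.
\end{theorem}

A least-squares choice of $h$ gives the variance reduction of \cite{JPZL} for all bounded distributions, with one observation per pull.

\begin{corollary}\label{cor:variance}
Fix $d$ and $\epsilon\in(0,1/10]$. Let $f\in V_d$ minimize $\E_{P_k}(R-f(X))^2$. Write $\sigma^2=\var(R)$, $\rho^2\sigma^2=\var(f(X))$ and $b=1+\sup|f|$. Then $\E[n_k(T)]\le n+4$ for every integer $n$ such that
\[
n\ge\frac{2bL_{d,\epsilon}}{\epsilon\Delta_k}\qquad\text{and}\qquad
\frac{(1-\rho^2)\sigma^2}n+\frac{\rho^2\sigma^2}{n+N_k}\le\frac{(1-7\epsilon)\Delta_k^2}{2L_{d,\epsilon}} .
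\]
\end{corollary}

For small gaps and $N_k\gg n$, this is about $2(1-\rho^2)\sigma^2\log T/\Delta_k^2$ pulls. Optimizing over $h$ gives our main upper bound.

\begin{theorem}\label{thm:upper}
If $(V_d)$ is rich, then on every instance and under every schedule Algorithm \ref{alg:main} satisfies
\[
\limsup_{T\to\infty}\frac{\E[\reg]}{\log T}\le\sum_{k:\Delta_k>0}\Delta_k\,w^\star(P_k,\mu^\star;c_k).
\]
\end{theorem}

The matching lower bound holds for the usual class of policies, even if they know $T$.

\begin{definition}[Uniformly good policies]
A policy is uniformly good under a schedule if, with offline samples of the scheduled sizes, $\E[\reg]=o(T^a)$ on every instance and for every $a>0$.
\end{definition}

\begin{theorem}\label{thm:lower}
On every instance with a unique optimal arm, every policy that is uniformly good under the schedule satisfies
\[
\liminf_{T\to\infty}\frac{\E[\reg]}{\log T}\ge\sum_{k\ne k^\star}\Delta_k\,w^\star(P_k,\mu^\star;c_k).
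\]
\end{theorem}

\begin{proposition}\label{prop:value}
Let $P$ have mean reward $\mu<m<1$, and write $w^\star(c)=w^\star(P,m;c)$.
\begin{enumerate}[(a)]
\item $w^\star(0)=1/\Kinf(P^R,m)$.
\item The function $w^\star$ is either constant or strictly decreasing on $[0,\infty]$.
\item $(m-\mu)\,w^\star(\infty)\ge1-m$.
\item The ratio $w^\star(0)/w^\star(\infty)$ is unbounded over the pairs $(P,m)$ for which $X$ is binary and $\E[R\mid X]$ is constant.
\end{enumerate}
\end{proposition}

These statements have three consequences.
\begin{enumerate}
\item The critical offline sample size is $\log T$. With $o(\log T)$ samples the constant is unchanged. If the side information helps at all, then any positive $c_k$ helps, and the full benefit is obtained exactly when $N_k/\log T\to\infty$.
\item Even a perfect surrogate leaves a regret of at least $(1-\mu^\star-o(1))\log T$ per suboptimal arm, because the learner must rule out rare large rewards that the surrogate misses. In contrast, the Gaussian constant vanishes as $\rho\to1$. After rescaling, this floor grows with the range of the rewards, so some known restriction on them is necessary for logarithmic regret.
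\item The best predictor need not be the best surrogate. Features can reduce regret by an arbitrarily large factor even though every function of them is uncorrelated with the reward. Replacing them by $\E[R\mid X]$ then loses the whole gain.
\end{enumerate}

\section{Extension: Contextual bandits and shared information}\label{sec:ext}

\subsection{Basic settings of shared information}

There are $J\ge K$ sources. Source $j$ emits independent draws from a law $P_j$ on a Polish space. The first $K$ sources are the arms, and the reward $R_k$ of arm $k$ is a known continuous function of its observation. Each source $j>K$ supplies $N_j$ offline draws, with $N_j/\log T\to c_j\in[0,\infty]$. The instance $P=(P_1,\dots,P_J)$ lies in a known model $\M$.

\begin{assumption}\label{asm}
The model $\M$ is convex and weakly compact. There are known $p\in(1,2]$ and $B<\infty$ such that $\E_{Q_k}|R_k|^p\le B$ for all $Q\in\M$ and $k\le K$.
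\end{assumption}

By uniform integrability, the means $\mu_k(Q)$ are continuous on $\M$. Suppose that $P$ has a unique optimal arm. Given $x\in[0,\infty)^{K-1}$, indexed by the suboptimal arms, put $w_k=x_k$ for these arms, $w_{k^\star}=\infty$, and $w_j=c_j$ for $j>K$. Define
\begin{align*}
G_k(x)&=\inf\Big\{\sum_{j=1}^Jw_j\KL(P_j\|Q_j):\ Q\in\M,\ \mu_k(Q)\ge\mu_{k^\star}(Q)\Big\},\\
C(P,c)&=\inf\Big\{\sum_{k\ne k^\star}\Delta_kx_k:\ G_k(x)\ge1\text{ for all }k\ne k^\star\Big\}.
\end{align*}
Call $(P,c)$ \emph{regular} if, in addition, each $k\ne k^\star$ admits some $Q\in\M$ with $\mu_k(Q)>\mu^\star$ and $Q_j=P_j$ whenever $w_j=\infty$.

Assumption \ref{asm} holds whenever each source reveals a continuous function of a latent variable that has an arbitrary law on a compact metric space. Every standard Borel space carries a compact metrizable topology with the same Borel sets, so this places no restriction on the features. Here are three examples.

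\paragraph{Contextual bandits with surrogates.} A unit has a context $Z$ and, for each of finitely many actions $a$, side information $X_a$ and a reward $R_a\in[0,1]$. Their joint law is arbitrary. The arms are the rules in a finite class $\Pi$ of measurable maps from contexts to actions. The learner selects a rule $\pi$ before the unit arrives and observes $(Z,X_{\pi(Z)},R_{\pi(Z)})$. Offline source $a$ reveals $(Z,X_a)$. Assumption \ref{asm} holds once we give a compact topology to each of the finitely many cells on which all rules are constant.

Let $\pi^\star$ be the unique best rule. For $\pi\ne\pi^\star$, let $A=\{\pi(Z)\ne\pi^\star(Z)\}$, let $P_z$ be the law of $(X_{\pi(z)},R_{\pi(z)})$ given $Z=z$, and let $x(z)=\sum_{\pi'\ne\pi^\star}x_{\pi'}\I\{\pi'(z)=\pi(z)\}$. The infinite weight on $\pi^\star$ fixes the law of $Z$, so the chain rule gives
\[
G_\pi(x)=\inf\E\Big[\I_A\big(x(Z)\KL(P_Z\|Q_Z)+c_{\pi(Z)}\KL(P_Z^X\|Q_Z^X)\big)\Big].
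\]
The infimum is over kernels $Q_z$ with $\E[\I_A(\E_{Q_Z}[R]-\E_{P_Z}[R])]\ge\Delta_\pi$. The instance is regular if $\P(A\cap\{R_{\pi^\star(Z)}<1\})>0$ for each $\pi\ne\pi^\star$, as one sees by setting $R_a=1$ for all $a\ne\pi^\star(Z)$.

\paragraph{Common features.} Take the constant rules, and let $Z$ hold all the side information. The formula becomes $G_k(x)=x_kI(P_k,\mu^\star;1,\infty)$, whatever $c$ is. So if the same features are recorded in every round, offline data have no first-order value. The pulls of the optimal arm already supply their full benefit.

\paragraph{Drift and heavy tails.} One may require only that the offline law lie within a known total variation distance of $P_k^X$. One may also replace $R\in[0,1]$ by $\E|R|^p\le B$. Both models satisfy Assumption \ref{asm}.

\subsection{Algorithm for MAB with shared information}

A \emph{plan} consists of a candidate arm $i$, weights $w\in[0,\infty)^J$ that are positive on the arms, and bounded continuous functions $g_j^k$ for $k\ne i$. Here and below, $j$ ranges over the sources with $w_j>0$. We require $\inf g_j^k>-w_j$ and
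\begin{equation}\label{eq:plan}
\sum_j\E_{Q_j}[g_j^k]\le0\qquad\text{for all }Q\in\M\text{ with }\mu_k(Q)\ge\mu_i(Q).
\end{equation}
The \emph{cost} of the plan is $\sum_{k\le K}w_k\Delta_k$, and its \emph{growth rate} is
\[
\gamma(P)=\min_{k\ne i}\sum_jw_j\E_{P_j}\log(1+g_j^k/w_j).
\]
Lemma \ref{lem:plans} in the appendix provides a list of plans, depending only on $\M$, that contains a nearly optimal plan for every instance with a unique optimal arm.

As a fallback we use the robust UCB policy with truncated means \cite{BCL}. Under Assumption \ref{asm}, its expected regret over $n$ rounds is at most $A_P(1+\log n)$ for all $n$, for a constant $A_P$. Each use starts afresh. Our policies are built from the following stage, where $r\ge1$ and $\ell=\lceil e^{r/2}\rceil$.

\begin{enumerate}
\item \textbf{Pilot.} Pull every arm $\ell$ times, and read the first $\ell$ draws of each offline source with $N_j>\ell$. Estimate the means by averaging rewards clipped to $[-\ell^{1/4},\ell^{1/4}]$. Let $\hat\Delta_k$ be the resulting gaps.
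\item \textbf{Selection.} Consider those of the first $r$ plans that have $\sum_jw_j\le r$, $|\log(1+g_j^k/w_j)|\le r$ for all $j,k$, and $N_j>\ell$ for every offline source they use. Such a plan is \emph{eligible} if its growth rate under the empirical pilot laws is at least $1+2/r$. Its \emph{price} is $\hat p=\sum_kw_k\hat\Delta_k+2/r$. Its \emph{capacity} is $\min_{j>K}(N_j-\ell)/w_j$, or $\infty$ if it uses no offline source. Select an eligible plan and a level $L>0$ no larger than its capacity, by one of the rules below. If the rule finds no plan, skip Step 3.
\item \textbf{Test.} Take $n_j=\lceil w_jL\rceil$ further draws $Y_{j,s}$ from each source, and compute
\[
E^k=\prod_j\prod_{s=1}^{n_j}\big(1+Lg_j^k(Y_{j,s})/n_j\big).
\]
For the next $\lceil e^L\rceil$ rounds, pull arm $i$ if $\min_{k\ne i}E^k\ge e^L$, and run the fallback otherwise.
\item \textbf{Padding.} Run the fallback for $\lceil e^\ell\rceil$ rounds.
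\end{enumerate}

The \emph{known-horizon policy} runs one stage, with $r=\max(1,\lfloor\log\log T\rfloor)$ and $L=\log T$. It selects the eligible plan of lowest price among those with capacity at least $L$. It uses the fallback for any remaining rounds.

The \emph{horizon-free policy} draws $\omega$ uniformly from $[0,1]$ and runs stages $r=1,2,\dots$ in turn. In stage $r$ it selects the eligible plan that maximizes
\[
L=\min\{e^{r+\omega}/\hat p,\ \text{capacity}\},
\]
and uses this level. Each stage makes new online pulls and rereads the offline data from the beginning.

\subsection{Regret analysis}

\begin{theorem}\label{thm:general}
Let Assumption \ref{asm} hold.
\begin{enumerate}[(a)]
\item If $(P,c)$ is regular, every uniformly good policy has $\liminf_T\E[\reg]/\log T\ge C(P,c)$.
\item The known-horizon policy is uniformly good under every schedule. If the optimal arm is unique, it has $\limsup_T\E[\reg]/\log T\le C(P,c)$.
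\end{enumerate}
\end{theorem}

Algorithm \ref{alg:main} did not need to know $T$, but with shared information the horizon matters. For a fixed offline sample, the ratio $N_j/\log t$ falls over time and the cheapest way to explore changes with it. Pulls that were optimal for an early horizon may be wasted at a later one. The next theorem gives the exact worst-case loss.

\begin{theorem}\label{thm:e}
\begin{enumerate}[(a)]
\item Under Assumption \ref{asm}, the horizon-free policy is uniformly good under every schedule. If the optimal arm is unique, it has
\[
\limsup_{T\to\infty}\frac{\E[\reg]}{\log T}\le e\cdot C(P,c).
\]
\item For every $\alpha\in(0,e)$ there are a model satisfying Assumption \ref{asm} and an instance $P$, regular for every $c$, with the following property. Every horizon-free policy that is uniformly good under every schedule has, under some schedule,
\[
\limsup_{T\to\infty}\frac{\E[\reg]}{\log T}>\alpha\cdot C(P,c).
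\]
In this model the rewards lie in $[0,1]$, each arm reveals only its own reward and some surrogates, and the offline data consist of surrogates.
\end{enumerate}
\end{theorem}

\section{Conclusion}

For bounded rewards, the first-order value of unlabeled offline data is determined by the two-sample divergence \eqref{eq:I}. Additive corrections capture all of this value, provided that the surrogate is fitted for log-evidence. When arms share information, the corresponding constant remains attainable with a known horizon, and the worst-case price of an unknown horizon is $e$.

The asymptotic results are pointwise in the instance, and their speed depends on how well the spaces $V_d$ approximate a good correction. They concern nonparametric models, so they do not contain the Gaussian constant of \cite{JPZL} as a special case. The policies of Section \ref{sec:ext} establish what is attainable but are not computationally practical. We have not determined whether the full factor $e$ is needed within the contextual example.

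\appendix
\section{Proof}

We give $\X$ a compact metrizable topology that generates its $\sigma$-field. We use two standard results.

First, on a Polish space $\KL(P\|Q)$ is convex and weakly lower semicontinuous, and it equals the supremum of $\E_P[\log u]-\log\E_Q[u]$ over bounded continuous $u$ with $\inf u>0$. The supremum is unchanged if $u$ is only required to be measurable \cite[Lemma 1.4.3]{DE}. Optimizing over the scale of $u$ gives
\begin{equation}\label{eq:DV}
\KL(P\|Q)=\sup_u\{\E_P[\log u]-\E_Q[u]+1\}.
\end{equation}

Second, consider a real function on a product of two convex sets, the first of them compact. If it is continuous and convex in the first argument, and continuous and concave in the second, then $\min\sup=\sup\min$ \cite{Sion}.

\subsection{Analysis of prediction-powered bets}

\begin{lemma}\label{lem:dual}
Let $\M$ be a convex weakly compact set of $J$-tuples of laws on Polish spaces, and let $D:\M\to\mathbb R$ be continuous and affine. For $w\in[0,\infty]^J$, put
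\[
G(w)=\inf\Big\{\sum_jw_j\KL(P_j\|Q_j):\ Q\in\M,\ D(Q)\ge0\Big\}.
\]
\begin{enumerate}[(a)]
\item If $w^{(r)}\uparrow w$ coordinatewise, then $G(w^{(r)})\uparrow G(w)$.
\item If $w$ is finite and nonzero, then $G(w)=\sup\sum_jw_j\E_{P_j}\log(1+g_j/w_j)$. The sum is over $j$ with $w_j>0$. The supremum is over $\lambda\ge0$ and bounded continuous $g_j$ with $\inf g_j>-w_j$ such that
\begin{equation}\label{eq:constraint}
\sum_j\E_{Q_j}[g_j]+\lambda D(Q)\le0\qquad\text{for all }Q\in\M .
\end{equation}
\end{enumerate}
\end{lemma}

\begin{proof}
(a) Let $a=\lim_rG(w^{(r)})\le G(w)$. We may assume $a<\infty$. The feasible $Q$ whose $r$-th objective is at most $a$ form a decreasing sequence of nonempty compact sets. A point of their intersection shows $G(w)\le a$.

(b) If $\max D<0$, both sides are infinite: take large constants $g_j$ and then a large $\lambda$. Otherwise, write $F(g)=\sum_jw_j\E_{P_j}\log(1+g_j/w_j)$. By \eqref{eq:DV} and the minimax theorem, with no constraint \eqref{eq:constraint} imposed,
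\[
G(w)=\min_{Q\in\M}\sup_{\lambda,g}\Big\{F(g)-\sum_j\E_{Q_j}[g_j]-\lambda D(Q)\Big\}=\sup_{\lambda,g}\{F(g)-b(\lambda,g)\}.
\]
Here $b(\lambda,g)$ is the maximum over $\M$ of the left side of \eqref{eq:constraint}. In particular, $G(w)\ge F(g)$ whenever \eqref{eq:constraint} holds.

Conversely, take any $(\lambda,g)$, and put $b=b(\lambda,g)$, $\bar w=\sum_jw_j$ and $\zeta=1+b/\bar w$. Then $\zeta>0$, because some $Q$ has $D(Q)\ge0$ and $\inf g_j>-w_j$. The choice $\lambda'=\lambda/\zeta$ and $g_j'=(w_j+g_j)/\zeta-w_j$ satisfies \eqref{eq:constraint}, and
\[
F(g')=F(g)-\bar w\log\zeta\ge F(g)-b.\qedhere
\]
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:dual}]
Let $(\lambda,h)$ be as in \eqref{eq:dual} and let $\E_Q[R]\ge m$. Applying \eqref{eq:DV} to each term gives
\[
w\KL(P\|Q)+c\KL(P^X\|Q^X)\ge\Gamma(\lambda,h;w,c)-\lambda(m-\E_Q[R])\ge\Gamma(\lambda,h;w,c).
\]

For the reverse inequality, apply Lemma \ref{lem:dual}(b) to the set of all pairs $(Q,Q^X)$, with $D=\E_Q[R]-m$. Put $h=-g_2$, or $h=0$ if $c=0$. At point masses, \eqref{eq:constraint} reads $g_1(x,y)\le\lambda(m-y)+h(x)$. Taking $y=1$ gives $\inf h>\lambda(1-m)-w$. Also $\sup h<c$ when $c>0$, and $F(g)\le\Gamma(\lambda,h;w,c)$. This proves \eqref{eq:dual}.

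Finally, let $E$ be an e-value and let $\E_Q[R]\ge m$. The relative entropy between the laws of the whole sample is $n\KL(P\|Q)+N\KL(P^X\|Q^X)$. Apply \eqref{eq:DV} to truncations of $E+\epsilon$ and let $\epsilon\downarrow0$. This bounds $\E_P[\log E]$ by that relative entropy, so $\E_P[\log E]\le I(P,m;n,N)$. By \eqref{eq:valid} and \eqref{eq:dual}, the bets \eqref{eq:W} are e-values that approach this bound.
\end{proof}

\begin{proof}[Proof of Proposition \ref{prop:cover}]
Fix $n$ and $d$. Write $\Theta=\Theta_{n,d}(\mu)$, and let $\theta^*$ maximize $W=W_n(\mu;\cdot)$ on $\Theta$. Put $a=1/(10n^2)$ and take any $\theta\in(1-a)\theta^*+a\Theta$. Each factor of $W$ is affine and nonnegative on $\Theta$, so its value at $\theta$ is at least $1-a$ times its value at $\theta^*$.

The online product therefore retains a fraction at least $1-an$ of its value. If $N\le2n^2$, the offline product retains at least $1-2an^2$. If $N>2n^2$, we use $-n\le h\le n^2$ instead. Each offline factor is at least $1/2$ at $\theta^*$ and changes by at most $2an^2/N$. The offline product then retains at least $(1-4an^2/N)^N\ge1-4an^2$. In both cases,
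\[
W(\theta)\ge(1-5an^2)W(\theta^*)=W(\theta^*)/2 .
\]

The set $(1-a)\theta^*+a\Theta$ has mass at least $a^{d+1}$ under the uniform law on $\Theta$. Integrating \eqref{eq:valid} against this law gives $\E[\max_\Theta W]\le2(10n^2)^{d+1}$. By Markov's inequality and a union bound, the probability in question is at most
\[
\sum_{n\ge1}\sum_{d\le n}2(10n^2)^{-2}e^{-x}\le e^{-x}.\qedhere
\]
\end{proof}

\subsection{Proof of regret upper bound}

We first record a monotonicity property. For bounded $Y$, the function $a\mapsto\E(1+aY)^{-s}$ is log-convex, because it is a mixture of log-convex functions. Hence $\psi(a)=-s^{-1}\log\E(1+aY)^{-s}$ is concave with $\psi(0)=0$, and $w\psi(1/w)$ is nondecreasing in $w$. It follows that $\Gamma_s(\lambda,h;w,c)$ is nondecreasing in $w>0$ and in $c>0$. It is also positively homogeneous in $(\lambda,h,w,c)$.

\begin{proof}[Proof of Theorem \ref{thm:finite}]
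If arm $k$ is pulled in a round $t>K$, then either the index of $k^\star$ is below $\mu^\star$, or the index of $k$ is at least $\mu^\star$. The first event implies $S_{k^\star,i}(\mu^\star)>\beta(t)$ for some $i$. By Proposition \ref{prop:cover} it has probability at most $e^{-\beta(t)}$, and $\sum_te^{-\beta(t)}\le2$. Since $U_{k,i}(t)$ is nondecreasing in $t$,
\begin{equation}\label{eq:decomp}
\E[n_k(T)]\le3+\sum_{i\ge1}\P\big(U_{k,i}(T)\ge\mu^\star\big).
\end{equation}

Suppose that $i\ge d$, $(\lambda,h)\in\Theta_{i,d}(\mu^\star)$ and $\inf h>\lambda(1-\mu^\star)-i$. Put $x=\beta(T)+(d+3)\log(10i^2)$. If $\log W_i(\mu^\star;\lambda,h)>x$, then this inequality and the constraints persist at some $m<\mu^\star$, so $U_{k,i}(T)<\mu^\star$. Markov's inequality for $W_i^{-s}$ therefore gives
\begin{equation}\label{eq:chernoff}
\P\big(U_{k,i}(T)\ge\mu^\star\big)\le\exp\big\{s\big(x-\Gamma_s(\lambda,h;i,N_k)\big)\big\}.
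\end{equation}

The terms of \eqref{eq:decomp} with $i<n$ contribute at most $n-1$. For $n\le i\le\bar n$, use the pair in the statement. By monotonicity and \eqref{eq:chernoff}, each term is at most $1/\bar n$, so these terms contribute at most one.

For $i>\bar n$, apply \eqref{eq:chernoff} with $d=s=1$, $h=0$ and $\lambda=i\Delta_k/4$. Put $Y=\Delta_k(\mu^\star-R)/4$ and $v=\Delta_k^2/16$. Then $\E(1+Y)^{-1}\le1-\E Y+2\E Y^2\le1-2v$. Using $i^8e^{-vi}\le(3/v)^8$, these terms contribute at most
\[
\sum_{i>\bar n}e^{\beta(T)}10^4i^8e^{-2vi}\le10^43^8v^{-9}e^{\beta(T)-v\bar n}\le10^43^8(16/120)^9<1 .
\]
Adding the three contributions to \eqref{eq:decomp} proves the theorem.
\end{proof}

\begin{proof}[Proof of Corollary \ref{cor:variance}]
Write $L=L_{d,\epsilon}$, $\Delta=\Delta_k$, $N=N_k$ and $a=N/(n+N)$. Take $\lambda=2L/\Delta$ and $h=\lambda a(f-\mu^\star)$. The online and offline factors are $1+Y_1$ and $1+Y_2$, where
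\[
Y_1=\frac\lambda n\big(a(f-R)+(1-a)(\mu^\star-R)\big),\qquad Y_2=\frac{\lambda(\mu^\star-f)}{n+N}.
\]
Since $\lambda b\le\epsilon n$, both are at most $\epsilon$ in absolute value on all of $\X\times[0,1]$. Also $\lambda\le n$, $|h|\le n$ and $n\ge L\ge d$. The constraints of Theorem \ref{thm:finite} thus hold.

The residual $f-R$ is orthogonal to $V_d$, and $Y_1=\frac\lambda n((f-R)+(1-a)(\mu^\star-f))$. Hence $n\E Y_1+N\E Y_2=\lambda\Delta=2L$, and
\[
n\E Y_1^2+N\E Y_2^2=\lambda^2\Big(\frac{(1-\rho^2)\sigma^2}n+\frac{\rho^2\sigma^2+\Delta^2}{n+N}\Big)\le2(1-6\epsilon)L .
\]
The inequality uses the hypothesis and $\Delta^2/n\le\epsilon\Delta^2/(2L)$.

Since $(1+\epsilon)(1-\epsilon)^{-3}\le1+6\epsilon$, Taylor's theorem gives $(1+y)^{-\epsilon}\le1-\epsilon(y-(1+6\epsilon)y^2/2)$ for $|y|\le\epsilon$. Together with $-\log(1-z)\ge z$, this yields
\[
\Gamma_\epsilon(\lambda,h;n,N)\ge2L-(1+6\epsilon)(1-6\epsilon)L\ge L.\qedhere
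\]
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:upper}]
Fix a suboptimal arm, and abbreviate $I(w,c)=I(P_k,\mu^\star;w,c)$. By Pinsker's inequality, $I(w+a,c)\ge I(w,c)+2a\Delta_k^2$. Thus $w^\star$ is finite, and $I(w,c_k)>1$ for every $w>w^\star$. Fix such a $w$.

If $c_k>0$, Lemma \ref{lem:dual}(a) gives $c'\in(0,c_k)$ with $I(w,c')>1$. If $c_k=0$, put $c'=0$. Theorem \ref{thm:dual} gives a pair $(\lambda_0,h_0)$ that satisfies its strict constraints and has $\Gamma(\lambda_0,h_0;w,c')>1$.

Simple functions over a generating algebra are dense in $L^1(P_k^X)$, and they remain simple when clipped to $[\inf h_0,\sup h_0]$. By richness and bounded convergence, we may therefore assume $h_0\in V_d$ for some $d$. The logarithms in $\Gamma$ are bounded, so $\Gamma_s\to\Gamma$ as $s\downarrow0$. Fix $s$ with $\Gamma_s(\lambda_0,h_0;w,c')>1$.

Now let $n=\lceil w\log T\rceil$ and $(\lambda,h)=(\lambda_0,h_0)\log T$. For large $T$ we have $N_k\ge c'\log T$, and the constraints of Theorem \ref{thm:finite} hold. By monotonicity and homogeneity,
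\[
\Gamma_s(\lambda,h;n,N_k)\ge\Gamma_s(\lambda_0,h_0;w,c')\log T\ge L_{d,s}
\]
for large $T$. (If $c'=0$, then $h=0$ and the offline term vanishes.) Thus $\E[n_k(T)]\le w\log T+5$ eventually. Let $w\downarrow w^\star$ and sum over the arms.
\end{proof}

\subsection{Proof of regret lower bound}

\begin{lemma}\label{lem:lower}
Let Assumption \ref{asm} hold, let $(P,c)$ be regular, and let the policy be uniformly good. Suppose that, along a sequence of horizons, $\E_P[n_k(T)]/\log T\to x_k<\infty$ for all $k\ne k^\star$. Then $G_k(x)\ge1$ for all $k\ne k^\star$.
\end{lemma}

\begin{proof}
Take $Q$ that is feasible for $G_k(x)$ and has finite objective. Mix the alternative given by regularity with a small amount of $P$. This gives $Q^\circ\in\M$ that has $\mu_k(Q^\circ)>\mu^\star$, dominates a positive multiple of $P$, and agrees with $P$ wherever $w_j=\infty$.

For $a\in(0,1)$, put $Q'=(1-a)Q+aQ^\circ$. Then $k^\star$ is suboptimal under $Q'$. Each $\KL(P_j\|Q_j')$ is finite, vanishes if $w_j=\infty$, and is at most $\KL(P_j\|Q_j)-\log(1-a)$.

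Let $p_T=\E_P[n_{k^\star}(T)]/T$ and $q_T=\E_{Q'}[n_{k^\star}(T)]/T$. As in \cite{GMS}, apply the chain rule, and then data processing for the event that $k^\star$ is pulled in a uniformly random round. This gives
\[
\sum_{j\le K}\E_P[n_j(T)]\KL(P_j\|Q_j')+\sum_{j>K}N_j\KL(P_j\|Q_j')\ge p_T\log\frac1{q_T}-\log2 .
\]
Since the policy is uniformly good, $p_T\to1$ and $q_T\le T^{-1+o(1)}$. Dividing by $\log T$ gives $\sum_jw_j\KL(P_j\|Q_j')\ge1$. Let $a\downarrow0$.
\end{proof}

\begin{proof}[Proof of Theorems \ref{thm:lower} and \ref{thm:general}(a)]
If the lower limit of $\E[\reg]/\log T$ is finite, choose a subsequence that attains it and on which all $\E[n_k(T)]/\log T$, $k\ne k^\star$, converge. Lemma \ref{lem:lower} gives Theorem \ref{thm:general}(a).

The model of Section \ref{sec:model} is the set of all tuples $(Q_1,\dots,Q_K,Q_1^X,\dots,Q_K^X)$. It satisfies Assumption \ref{asm}, and $G_k(x)=I(P_k,\mu^\star;x_k,c_k)$. If $\mu^\star<1$, the alternatives $Q_k=P_k^X\otimes\delta_1$ show regularity, and Theorem \ref{thm:lower} follows. If $\mu^\star=1$, then $I=\infty$ for all $w>0$, so the claimed bound is zero.
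\end{proof}

\begin{proof}[Proof of Proposition \ref{prop:value}]
Write $I(w,c)=I(P,m;w,c)$, $\kappa_0=I(1,0)$ and $\kappa_\infty=I(1,\infty)$. Then $w^\star(0)=1/\kappa_0$ and $w^\star(\infty)=1/\kappa_\infty$.

(a) Data processing gives $\kappa_0\ge\Kinf(P^R,m)$. Alternatives that keep the conditional law of $X$ given $R$ give equality.

(c) Take $Q=(1-a)P+aP^X\otimes\delta_1$ with $a=(m-\mu)/(1-\mu)$. Then $\kappa_\infty\le-\log(1-a)\le(m-\mu)/(1-m)$.

(b) We have $w\kappa_0\le I(w,c)\le w\kappa_\infty$, so $w^\star$ is constant if $\kappa_0=\kappa_\infty$. Suppose that $\kappa_0<\kappa_\infty$. The function $I(\cdot,c)$ is finite, concave and strictly increasing, so $w^\star(c)$ is the unique solution of $I(w,c)=1$. It thus suffices to show that $I(w,\cdot)$ is strictly increasing for $w>0$. This function is concave and nondecreasing, with limit $w\kappa_\infty$ by Lemma \ref{lem:dual}(a). We need only show that $I(w,c)<w\kappa_\infty$ for finite $c$.

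By compactness, some $Q_\infty$ attains $\kappa_\infty$. Choose $Q_0$ with mean at least $m$ and $\KL(P\|Q_0)<\kappa_\infty$. We may assume that $Q_0^X$ has a density $\phi$ with respect to $P^X$. Indeed, any mass over a $P^X$-null set can be moved to $P^X\otimes\delta_1$ without lowering the mean or raising the divergence. For $Q_a=(1-a)Q_\infty+aQ_0$,
\begin{align*}
\KL(P\|Q_a)&\le\kappa_\infty-a\big(\kappa_\infty-\KL(P\|Q_0)\big),\\
\KL(P^X\|Q_a^X)&=-\E_P\log\big(1+a(\phi-1)\big)=o(a).
\end{align*}
The last step is monotone convergence as $a\downarrow0$. Small $a$ gives the claim.

(d) Let $\epsilon\in(0,1/4]$, $a=\epsilon^3$ and $m=1-a(1-\epsilon)/2$. Let $X$ be uniform on $\{0,1\}$. Given $X=0$, put $R=1-a$. Given $X=1$, let $R$ be Bernoulli with mean $1-a$. Then $\E[R\mid X]$ is constant.

The law $P^R$ has masses $(a/2,\,1/2,\,(1-a)/2)$ at $(0,1-a,1)$. The law with masses $(a\epsilon/2,\,1/2-\epsilon,\,1/2+\epsilon-a\epsilon/2)$ has mean $m$. Bounding relative entropy by the $\chi^2$ divergence gives
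\[
\kappa_0\le\frac a{2\epsilon}+4\epsilon^2+2(\epsilon+a/2)^2\le7\epsilon^2 .
\]
On the other hand, $Q^X=P^X$ and $\E_Q[R]\ge m$ force $Q(R=1-a\mid X=0)\le1-\epsilon$. Hence $\kappa_\infty\ge-\frac12\log(1-\epsilon)\ge\epsilon/2$, and $w^\star(0)/w^\star(\infty)\ge1/(14\epsilon)$.
\end{proof}

\subsection{Proof of upper bounds with shared information}

\begin{lemma}\label{lem:plans}
There is a countable list of plans with the following property. Let $P\in\M$ have a unique optimal arm, and fix any $c$ and $\epsilon>0$. Then $C(P,c)<\infty$, and some listed plan has $\gamma(P)>1$, cost below $C(P,c)+\epsilon$, and $w_j<c_j$ for every offline source it uses.
\end{lemma}

\begin{proof}
For $k\ne k^\star$, let $\kappa_k=\inf\{\KL(P_k\|Q_k):Q\in\M,\ \mu_k(Q)\ge\mu^\star\}$. It is positive by compactness, and increasing $x_k$ by $a$ increases $G_k(x)$ by at least $a\kappa_k$. So $C(P,c)<\infty$, and there is a positive rational $x$ with cost below $C(P,c)+\epsilon$ and all $G_k(x)>1$.

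By Lemma \ref{lem:dual}(a), these inequalities persist when $w_{k^\star}=\infty$ and the positive $c_j$ are replaced by suitable smaller positive rationals. Lemma \ref{lem:dual}(b) with $D=\mu_k-\mu_{k^\star}$ then gives a plan with candidate $k^\star$, rational weights and $\gamma(P)>1$.

It remains to make the family countable. For a fixed candidate and fixed rational weights, each plan defines an open subset $\{P:\gamma(P)>1\}$ of the compact metrizable space $\M$. Countably many of these sets cover their union. List the corresponding plans for all candidates and all rational weights.
\end{proof}

We give every stage its own independent supply of online draws, so that it is defined whether or not it is reached. Let $\xi_r$ be the regret of stage $r$ when run to completion. Its selection depends only on its own pilot and on $\omega$, which we condition on. Its test draws are therefore independent of its selection. Both policies have $L\le re^{r+1}$. Constants below may depend on $P$ and $\M$, but not on $\omega$, $T$ or the offline sample sizes.

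Let $\G_r$ be the event that all estimated means are within $r^{-2}$ of the truth, and that the empirical growth rates of all considered plans are within $1/r$ of the truth. The clipping bias is at most $B\ell^{-(p-1)/4}$. For large $r$, Hoeffding's inequality thus gives
\begin{equation}\label{eq:pilot}
\P(\G_r^c)\le2Ke^{-\sqrt\ell/(8r^4)}+2rKJe^{-\ell/(2r^6)}\le\exp(-e^{r/5}).
\end{equation}
On $\G_r$, every eligible plan satisfies
\begin{equation}\label{eq:price}
\text{cost}\le\hat p\le\text{cost}+4/r,\qquad\gamma(P)\ge1+1/r .
\end{equation}

\begin{lemma}\label{lem:stage}
Set $\hat pL=0$ when no plan is selected.
\begin{enumerate}[(a)]
\item $\E[\xi_r\I_H]\le O(r^2e^r)\P(H)+O(1)$ for every event $H$ determined by the offline data and the earlier stages.
\item $\E[\xi_r]\le\E[\hat pL\,\I_{\G_r}]+o(e^r)$.
\end{enumerate}
\end{lemma}

\begin{proof}
Suppose that the candidate $i$ is suboptimal, and let $k$ be optimal. The factors of $E^k$ are positive, since $L/n_j\le1/w_j$. Given the pilot, \eqref{eq:plan} yields $\E[E^k]\le\exp(L\sum_j\E_{P_j}[g_j^k])\le1$. The test is then passed with probability at most $e^{-L}$. Committing to the candidate therefore costs at most $2\max_k\Delta_k$ in expectation.

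The pilot and the test use at most $K\ell+rL+K$ pulls. Given the past and the offline data, the two fallback runs cost $O(L+\ell)$ in expectation. This proves (a).

For (b), the pilot and the padding cost $O(\ell)=o(e^r)$. By \eqref{eq:pilot}, the test pulls and the fallback in Step 3 contribute $o(1)$ outside $\G_r$. On $\G_r$, the test pulls cost at most $\hat pL+O(1)$ by \eqref{eq:price}.

It remains to bound the cost of a failed test on $\G_r$. Concavity gives $n_j\log(1+Lg/n_j)\ge w_jL\log(1+g/w_j)$. Hence, given the pilot, $\log E^k$ has mean at least $(1+1/r)L$. Its independent summands lie in $[-r,r]$, so its variance is at most $r^2(rL+J)$. By Chebyshev's inequality, the test fails with probability at most $\min\{1,Kr^4(rL+J)/L^2\}$. Multiplying by the fallback cost $O(L+1)$ gives $O(r^5)=o(e^r)$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:general}(b)]
Lemma \ref{lem:stage}(a) gives polylogarithmic regret on every instance, so the policy is uniformly good.

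If the optimal arm is unique, fix $\epsilon>0$ and a plan from Lemma \ref{lem:plans}. Since $\ell=O(\sqrt{\log T})$, for large $T$ this plan is considered and has capacity at least $\log T$. On $\G_r$ it is also eligible. By \eqref{eq:price}, the selected plan then has price at most $C(P,c)+\epsilon+4/r$, and Step 3 lasts until round $T$. Outside $\G_r$, any rounds after the stage cost $O(\log T)$ in conditional expectation. Lemma \ref{lem:stage}(b) and \eqref{eq:pilot} give $\E[\reg]\le(C(P,c)+\epsilon+o(1))\log T$. Let $\epsilon\downarrow0$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:e}(a)]
Because of the padding, only stages $r\le2\log\log T+1$ can begin by round $T$. Lemma \ref{lem:stage}(a) again gives polylogarithmic regret on every instance.

If the optimal arm is unique, fix $\epsilon>0$ and a plan from Lemma \ref{lem:plans}. Put $A=(C(P,c)+2\epsilon)\log T$, and let $r^*$ be the least $r$ with $e^{r+\omega}\ge A$. For large $T$, the variable $r^*+\omega-\log A$ is uniform on $[0,1)$. Hence $\E[e^{r^*+\omega}]=(e-1)A$. Since $\hat pL\le e^{r+\omega}$ in stage $r$, Lemma \ref{lem:stage}(b) gives
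\[
\E\sum_{r\le r^*}\xi_r\le\frac e{e-1}\,\E[e^{r^*+\omega}]+o(\log T)=eA+o(\log T).
\]

For large $T$, on $\G_{r^*}$, the fixed plan is eligible in stage $r^*$. Its price is at most $C(P,c)+2\epsilon$ and its capacity is at least $\log T$. The selected level is then at least $\log T$, so this stage lasts until round $T$. Later stages thus matter only outside $\G_{r^*}$. By Lemma \ref{lem:stage}(a), \eqref{eq:pilot} and $e^{r^*}\ge A/e$, they contribute at most
\[
O\big((\log T)^3\big)\exp\big(-(A/e)^{1/5}\big)+O(\log\log T)=o(\log T).
\]
Let $\epsilon\downarrow0$.
\end{proof}

\subsection{Proof of lower bound for an unknown horizon}

We first estimate the information provided by a perfect surrogate.

\begin{lemma}\label{lem:perfect}
Let $\X=[0,1]$, and suppose that $X=R$ under $P$, with mean $1/2-\Delta<1/2$. Put $\kappa=\Kinf(P^R,1/2)$. For all finite $w\ge0$ and $c>0$,
\[
\min\{(w+c)\kappa,\ w\Delta/36\}\le I(P,1/2;w,c)\le(w+c)\kappa .
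\]
\end{lemma}

\begin{proof}
Alternatives with $X=R$ give the upper bound. For the lower bound we may assume $w>0$. Put $Y=1/2-R$ and $\psi(a)=\E\log(1+aY)$. By Theorem \ref{thm:dual} with $c=0$ and Proposition \ref{prop:value}(a), $\kappa=\psi(a^*)$, where $a^*>0$ maximizes $\psi$ on $[0,2]$.

Let $v=\E Y^2$ and $a'=\min(a^*,1)\ge a^*/2$. On $[0,1]$ we have $4v/9\le-\psi''\le4v$. Since $\psi'(0)=\Delta$ and $\psi'(a')\ge0$, it follows that $v\le9\Delta/(4a')$. Therefore
\[
\kappa\ge\psi(a'/9)\ge a'\Delta/9-2v(a'/9)^2\ge a'\Delta/18\ge a^*\Delta/36 .
\]

Now take $a=\min\{a^*,w/(w+c)\}$, $\lambda=(w+c)a$ and $h(x)=ca(x-1/2)$. This pair satisfies the constraints of \eqref{eq:dual}, and $\Gamma(\lambda,h;w,c)=(w+c)\psi(a)$. By concavity, this is at least $(w+c)a\kappa/a^*=\min\{(w+c)\kappa,\ w\kappa/a^*\}$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:e}(b)]
Choose an integer $M$ and $\eta\in(0,1/2)$ so that, with $\theta=M^{-1/2}$,
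\begin{equation}\label{eq:choice}
\alpha':=(1+3\eta)\alpha<e^{1-\theta}\frac{M\theta}{M\theta+1}.
\end{equation}

\textbf{Step 1: the model and the instance.} A unit is a vector $(R_0,X_1,R_1,\dots,X_M,R_M)$ with an arbitrary law on $[0,1]^{2M+1}$. Arm $0$ reveals its reward $R_0$. Arm $i\ge1$ reveals its reward $R_i$ and the surrogates $X_1,\dots,X_i$. Offline source $i$ reveals $X_i$. This model satisfies Assumption \ref{asm}.

For small $\delta>0$, put
\[
\Delta_i=\delta e^{\theta i},\qquad u=\delta^{-3/2},\qquad\kappa_i=\eta^i/u .
\]
Under $P$, let $R_0=1/2$, and let the pairs $(X_i,R_i)$ be independent with $X_i=R_i$. Choose the law of $R_i$ to have mean $1/2-\Delta_i$ and $\Kinf(\cdot,1/2)=\kappa_i$.

Such a law exists for small $\delta$. The point mass with this mean has $\Kinf=\log(1+2\Delta_i)>\kappa_i$, and the Bernoulli law has $\Kinf\le4\Delta_i^2<\kappa_i$. Along their mixtures, $\Kinf$ is a finite supremum of affine functions. It is thus convex and lower semicontinuous on a closed interval, hence continuous.

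Replacing $R_i$ by $1$ and keeping the surrogates shows that $(P,c)$ is regular for every $c$. Let $P^{(i)}$ be the law of $(X_i,R_i)$, and let $c_i$ be the rate of offline source $i$. Then
\begin{equation}\label{eq:nested}
G_i(x)=I\Big(P^{(i)},1/2;\ x_i,\ c_i+\sum_{j>i}x_j\Big).
\end{equation}
Here data processing gives ``$\ge$'', and changing only the law of the $i$-th pair gives ``$\le$''.

\textbf{Step 2: the cost with a known horizon.} Put $L_q=1+\eta+\dots+\eta^q\le2$ for $0\le q\le M$, and $\nu_i=L_{i-1}/\kappa_i$. Fix $q\ge1$. By \eqref{eq:nested} and homogeneity, $L_qC(P,\nu/L_q)$ is the infimum of $\sum_i\Delta_ix_i$ subject to
\[
I\Big(P^{(i)},1/2;\ x_i,\ \nu_i+\sum_{j>i}x_j\Big)\ge L_q\qquad\text{for all }i .
\]
By Lemma \ref{lem:perfect}, the choice $x_i=72/\Delta_i+(1+2\eta)u\,\I\{i=q\}$ is feasible. Indeed, $x_i\Delta_i/36\ge2$ for all $i$. For $i>q$ we have $\nu_i\kappa_i=L_{i-1}\ge L_q$. For $i\le q$ we have
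\[
\big(\nu_i+(1+2\eta)u\big)\kappa_i=L_{i-1}+(1+2\eta)\eta^i\ge L_q .
\]
Since $u\Delta_q\ge\delta^{-1/2}$, we can fix $\delta$ so small that, for all $q\ge1$,
\begin{equation}\label{eq:opt}
L_qC(P,\nu/L_q)\le72M+(1+2\eta)u\Delta_q\le(1+3\eta)u\Delta_q .
\end{equation}

\textbf{Step 3: constraints on a horizon-free policy.} Suppose that a horizon-free policy is uniformly good and has $\limsup_T\E[\reg]/\log T\le\alpha C(P,c)$ under every schedule. For an integer $\tau$, run it with offline sizes $N_i=\lceil\nu_i\tau\rceil$. Inspect this single run at the times $T_q=\lceil e^{L_q\tau}\rceil$, $1\le q\le M$. For each $q$, as $\tau\to\infty$, the pairs $(T_q,N)$ form part of a schedule with $c=\nu/L_q$.

Pass to a subsequence on which $\E[n_j(T_q)]/(u\tau)\to z_{q,j}<\infty$ for all $q,j\ge1$. The limits are nondecreasing in $q$, because the counts come from one run. Lemma \ref{lem:lower}, \eqref{eq:nested} and the upper bound in Lemma \ref{lem:perfect} give $(\nu_q+u\sum_{j\ge q}z_{q,j})\kappa_q\ge L_q$. Combining this with \eqref{eq:opt}, we obtain
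\begin{equation}\label{eq:bidding}
\sum_{j\ge q}z_{q,j}\ge1,\qquad\sum_j\Delta_jz_{q,j}\le\alpha'\Delta_q\qquad(1\le q\le M).
\end{equation}

\textbf{Step 4: the bidding inequality.} The system \eqref{eq:bidding} is a fractional form of online bidding \cite{CKNY}. We show directly that it has no solution. Put $z_{0,j}=0$, $y_{i,j}=z_{i,j}-z_{i-1,j}\ge0$ and $s_i=\sum_j\Delta_jy_{i,j}$. Sum the first inequality of \eqref{eq:bidding} over $q$, and use $t\le e^{t-1}$ with $t=\theta(j-i+1)$. This gives
\[
M\le\sum_{i\le j}(j-i+1)y_{i,j}\le\frac{e^{\theta-1}}\theta\sum_{i=1}^M\frac{s_i}{\Delta_i}.
\]
The second inequality says that $s_1+\dots+s_q\le\alpha'\Delta_q$. Summation by parts then yields
\[
\sum_{i=1}^M\frac{s_i}{\Delta_i}\le\alpha'\big((M-1)(1-e^{-\theta})+1\big)\le\alpha'(M\theta+1).
\]
Together these give $\alpha'\ge e^{1-\theta}M\theta/(M\theta+1)$, which contradicts \eqref{eq:choice}.
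\end{proof}

\end{document}
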